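# Proximal Causal Inference for Longitudinal Modified Treatment Policies: A Necessary and Sufficient Condition for Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

Olivas-Martinez, Gilbert and Rotnitzky used negative controls to identify the mean outcome under a modified treatment policy acting on a single exposure. Time-dependent policies were left open. We extend their theorem to any number of visits and determine exactly which policies are identified. Doses may be discrete or continuous, and policies may be randomized, non-monotone and dependent on the whole history of natural doses. Identification holds if and only if, at each visit where earlier negative control treatments may still act, the policy ignores the natural dose whenever it modified the preceding one. For such policies we give outcome, weighting and doubly robust representations, together with closed-form root-$n$ estimators. For every other policy, identification fails even with a binary confounder and complete proxies. In the usual longitudinal proximal model with finitely valued variables, it fails at almost every law.

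**Keywords:** Bridge functions; Natural value of treatment; Negative controls; Non-identification; Time-varying confounding

## 1 Introduction

Trials of multi-dose vaccines often measure an immune marker after each dose. Investigators may then ask how infection risk would change if the marker were raised at several visits. Such interventions are modified treatment policies (MTPs): the assigned exposure is a function of the exposure that would otherwise have occurred (Díaz Muñoz and van der Laan, 2012; Haneuse and Rotnitzky, 2013). Their longitudinal theory assumes that all confounders are measured (Richardson and Robins, 2013; Young et al., 2014; Díaz et al., 2023, 2026). This is doubtful when immune capacity drives both the marker and infection.

Proximal causal inference replaces that assumption with a pair of negative controls (Miao et al., 2018; Kallus et al., 2021; Cui et al., 2024). Olivas-Martinez, Gilbert and Rotnitzky (2025), hereafter OGR, brought it to MTPs. Their Theorem 2 identifies the mean under a smooth monotone policy for one exposure. It requires a latent bridge function of one type and an observed bridge function of the other. Bai et al. (2026) allow randomized and non-invertible policies, still for one exposure. Rotnitzky (2026) lists time-dependent MTPs among the unresolved extensions.

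Three lines of longitudinal work are close to this question. Regimes that do not use natural doses are identified by Tchetgen Tchetgen et al. (2020), Ying et al. (2023), Zhang and Tchetgen Tchetgen (2024) and Gao et al. (2025). Wang et al. (2022) identify sequential policies that do use natural values, for finitely many actions, when those values depend only on the latent history and past actions. Outside the proximal setting, Laurendeau et al. (2026) study initiation regimes, which follow the natural course until they switch to a prescribed regime. These works give sufficient conditions for particular classes of policies. We are not aware of a necessary condition on the use of natural doses in the proximal setting.

Our main result is a condition on the policy that is both sufficient (Theorem 1) and necessary (Theorem 2). Theorem 1 has the theorem of OGR as its one-visit case, and turns their two alternative bridge assumptions into $T+1$ alternatives for $T$ visits. Theorem 2 shows that its class of policies cannot be enlarged. Theorem 3 shows that the failure outside this class is typical.

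Section 2 describes an example. Section 3 gives the identification results, Section 4 treats estimation, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2 Motivating Example

Consider a hypothetical two-dose version of the trial analysed by OGR. Let $A_t$ be the neutralizing antibody titer after dose $t$, and let $U_t$ be immune capacity. The binding antibody concentration $Z_t$ is the negative control treatment. The burden of unrelated respiratory symptoms, $W_t$, is the negative control outcome.

Binding antibodies after the first dose may influence the titer after the second. We call such an effect of $Z_1$ on $A_2$ *carry-over*. It is harmless for a regime that prescribes both titers, because prescribing $A_2$ blocks the path from $Z_1$ to infection. A policy that shifts both titers leaves this path open. Knowledge of $(U_1,U_2)$ would identify the mean under either intervention. The question is whether sufficiently rich proxies can do the same.

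## 3 Target of Inference and Identification

At visit $t=1,\dots,T$, first $(U_t,L_t,W_t)$ and then $(Z_t,A_t)$ are realized. Here $L_t$ denotes measured covariates, and only $U_t$ is unobserved. The outcome $Y$ comes last, and $\mathbb EY^2<\infty$. Overbars denote histories, and $X_t=(\bar L_t,\bar A_t)$.

All spaces are standard Borel. Densities refer to a fixed product probability measure, called the *reference measure*. Its factor $\mu_t$ for $A_t$ is not a point mass. For example, $\mu_t$ may be uniform on an interval or on a finite set.

Let $\mathcal K\subseteq\{2,\dots,T\}$ be the set of visits at which carry-over is allowed. Each visit outside $\mathcal K$ starts an *episode*, which lasts until the next one starts. Let $\sigma(t)$ be the first visit of the episode containing $t$.

**Assumption 1** (Sequential negative controls). The law $P$ of the full data has density
$$
\prod_{t=1}^T f_t(u_t,l_t,w_t\mid \bar u_{t-1},\bar w_{t-1},x_{t-1})\,
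\pi_t(z_t,a_t\mid \bar u_t,l_t,x_{t-1},z_{\sigma(t)},\dots,z_{t-1})
\times f_{T+1}(y\mid \bar u_T,\bar w_T,x_T). \tag{1}
$$

The choice $\mathcal K=\{2,\dots,T\}$ gives the usual longitudinal proximal model, which satisfies the conditional independences of Ying et al. (2023). The choice $\mathcal K=\emptyset$ excludes carry-over.

A policy is a sequence of known kernels $q_t(da_t\mid\bar n_t,l_t,x_{t-1})$. Here $N_t$ is the *natural dose*, that is, the dose that would occur at visit $t$ given the intervened past.

**Assumption 2** (Latent sequential randomization). Under the policy, $(Z_t,N_t)$ is drawn from $\pi_t$ and $A_t$ is then drawn from $q_t$. All later factors of (1) are evaluated at the assigned doses.

This is the extended g-formula given the latent history. It holds in a structural equation model with independent errors and parents as in (1). Write $P^q$ for the resulting law. The target is $\psi_0=\mathbb E^q(Y)$.

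Our criterion involves only the policy. Let $P^\circ$ be the law of $(\bar N_T,X_T)$ when every $L_t$ and $N_t$ is drawn independently from the reference measure and $A_t$ is drawn from $q_t$. Throughout, we suppose that $X_t$ has a density $\rho_t$ under $P^\circ$, and we put $\rho_0=1$. The law $P^q$ has a density relative to the product of $P^\circ$ and the reference measure of the other variables. In particular, it depends on $q$ only through $P^\circ$.

**Definition 1.** The policy is *admissible* if, for every $t\in\mathcal K$,
$$
\mathbb E^\circ\big[1\{A_{t-1}\ne N_{t-1}\}\,v(N_t)\,\xi\big]=0 \tag{2}
$$
for all bounded $v$ with $\int v\,d\mu_t=0$ and all bounded functions $\xi$ of $X_T$ and $(N_r)_{r\neq t}$.

In words, if dose $t-1$ was modified, then $N_t$ leaves no trace in any assigned dose. Call $N_r$ *masked* if an earlier dose of the same episode was modified. The *masked history* replaces each such value with a blank.

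**Lemma 1.** A policy is admissible if and only if each $q_t$ has a version that uses $\bar N_t$ only through the masked history.

Regimes that never use natural doses are always admissible. Every policy is admissible when $\mathcal K=\emptyset$, and hence when $T=1$.

**Example 1** (Repeated shift). Apply the tapered shift of OGR at every visit. Each dose is modified almost surely, and $A_t$ determines $N_t$. The policy is therefore admissible only if $\mathcal K=\emptyset$. Shifting the first dose alone is also inadmissible when $2\in\mathcal K$, because setting $A_2=N_2$ uses the natural dose.

**Example 2** (Rescue). Follow the natural course until the titer first falls below a threshold, and shift that titer. Draw all later titers from densities that depend on covariates, assigned titers, and the natural titers seen up to the shift. This policy is admissible for every $\mathcal K$.

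**Example 3** (Delayed initiation). For a binary treatment, wait until treatment would naturally begin, withhold it for $d$ visits, and give it from then on. This policy is also admissible for every $\mathcal K$.

### 3.1 Bridge Functions and Identification

Fix an admissible policy. Put $c_0=1$. For $t\ge1$, put $c_t=1$ if $t$ ends its episode or if some dose of that episode has been modified by visit $t$. Otherwise put $c_t=0$. Bridge functions will be needed only where $c_t=1$.

By Lemma 1, the policy can be run with a state $S_t=(X_t,M_t)$, whose memory $M_t$ is the masked history. The state determines $c_t$. It evolves by known kernels $Q_t(d\omega'\mid \omega,l_t,n_t)$ with two properties:

- **(a)** If $t\in\mathcal K$ and $c_{t-1}(\omega)=1$, then $Q_t$ does not depend on $n_t$, and $c_t(\omega')=1$.
- **(b)** If $c_t(\omega')=0$, then the dose assigned at visit $t$ is $n_t$.

Any smaller memory that implements the policy with these properties may be used. No memory is needed at visit $T$.

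To define states in the observed data, we draw an auxiliary $M_t$ for each subject from the known $P^\circ$-law of $M_t$ given $X_t$, using independent randomness. We include these draws in the observation $O$ and again write $S_t=(X_t,M_t)$. Let $I_t=c_t(S_t)1\{\rho_t(X_t)>0\}$. By convention, all bridge and test functions at visit $t$ vanish where $I_t=0$.

For a sequence $h=(h_1,\dots,h_T)$ of functions $h_t(S_t,\bar W_t)$, set $V_{T+1}=Y$ and
$$
V_t(\omega;h)=\int\Big[c_t(\omega')\,h_t(\omega',\bar W_t)+\{1-c_t(\omega')\}\,V_{t+1}(\omega';h)\Big]\,Q_t(d\omega'\mid \omega,L_t,A_t). \tag{3}
$$
Write $V_t(h)=V_t(S_{t-1};h)$. This quantity runs the policy along the observed record and evaluates $h$ at the first visit $r\ge t$ with $c_r=1$. Since $c_T=1$, it is linear in $h$ for $t\le T$. For instance, with $\mathcal K=\emptyset$ and a deterministic policy without memory,
$$V_t(h)=h_t\{X_{t-1},L_t,q_t(A_t,L_t,X_{t-1}),\bar W_t\}.$$

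Definition (3) also applies to functions that involve $\bar U_t$. For a single function $\eta$ at visit $t$ and for $s<t$, we write $V_{s+1}(\eta)$ for the value at the sequence with $\eta$ in position $t$ and zero elsewhere.

**Assumption 3** (Positivity). There is a constant $C$ such that, for every $t$ and every nonnegative $\eta(S_t,\bar U_t,\bar W_t)$,
$$\mathbb E V_1(\eta)\le C\|\eta\|_2,\qquad \|I_sV_{s+1}(\eta)\|_2\le C\|\eta\|_2\quad(1\le s<t).$$

Let $R_t(h)=V_{t+1}(h)-h_t$. A square-integrable sequence $h$ is an *observed outcome bridge* if, for every $t$,
$$
\mathbb E\{I_tR_t(h)\mid S_t,\bar Z_t\}=0. \tag{4}
$$
It is *latent at $t$* if (4) holds with $\bar U_t$ in place of $\bar Z_t$.

A square-integrable sequence of functions $g_t(S_t,\bar Z_t)$, with $g_0=1$, is an *observed treatment bridge* if, for every $t$,
$$
\mathbb E(g_t\eta)=\sum_{s=0}^{t-1}\mathbb E\{g_sV_{s+1}(\eta)\}\qquad\text{for all }\eta\in\mathcal L^2(S_t,\bar W_t). \tag{5}
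$$
It is *latent at $t$* if (5) holds for all $\eta\in\mathcal L^2(S_t,\bar U_t)$.

**Assumption 4** (Existence of bridge functions). For some $j\in\{0,\dots,T\}$, there exist an observed treatment bridge that is latent at all $t\le j$ and an observed outcome bridge that is latent at all $t>j$.

The index $j$ need not be known, and the bridges need not be unique. Define
$$\phi(O;h,g)=V_1(h)+\sum_{t=1}^T g_tR_t(h).$$

**Theorem 1.** Let the policy be admissible and let Assumptions 1–4 hold. For every observed outcome bridge $h^\dagger$ and every observed treatment bridge $g^\dagger$,
$$
\psi_0=\mathbb E\{V_1(h^\dagger)\}=\mathbb E(Yg_T^\dagger).
$$
Moreover, for all square-integrable $h$ and $g$,
$$
\mathbb E\phi(O;h,g)-\psi_0=\sum_{t=1}^T\mathbb E\big[(g_t-g_t^\dagger)\{R_t(h)-R_t(h^\dagger)\}\big]. \tag{6}
$$
In particular, $\mathbb E\phi(O;h,g)=\psi_0$ if, for some $m\in\{0,\dots,T\}$, we have $g_t=g^\dagger_t$ for $t\le m$ and $h_t=h_t^\dagger$ for $t>m$.

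The last statement parallels the multiple robustness that Gao et al. (2025) obtain for dynamic regimes.

*Remark 1.* Take $T=1$ and a deterministic monotone policy. Equations (4) and (5) become the bridge equations of OGR, and $j=0$ and $j=1$ give their Assumptions 6 and 7. Assumption 3 says that the latent policy functional is bounded, as in Rotnitzky (2026). The proof uses Assumptions 1 and 2 only through Lemma 2 of the Appendix, which for $T=1$ follows from OGR's causal assumptions. Their identification theorem is thus the one-visit case.

*Remark 2.* The order in Assumption 4 cannot be reversed. Let $T=2$ and $\mathcal K=\emptyset$, and let the policy set two binary doses to one. Let $U_1,U_2,A_1$ be independent fair bits. Take $Z_1=U_1$, $W_2=(U_1,U_2)$, and the other proxies constant. If $U_1=0$, let $A_2$ and $Y$ be independent fair bits. If $U_1=1$, let them be conditionally independent bits with means $(1+2U_2)/4$ and $2U_2/3$. Then
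$$h_t=I_t/2,\qquad g_1=4I_1(1-Z_1),\qquad g_2=8I_2(1-Z_1)$$
are observed bridges. The first is latent at visit 1 and the second at visit 2. Yet $\mathbb EV_1(h)=1/2$, while $\psi_0=5/12$.

### 3.2 Necessity of the Condition

To show that no other formula can succeed for an inadmissible policy, we use laws with very informative proxies. Call a law satisfying (1) *regular* if:

1. $Y$ is bounded, and $U_t,Z_t,W_t$ take finitely many values.
2. The density of $A_t$ given $(X_{t-1},L_t,\bar U_t)$ is bounded away from zero and infinity.
3. Every value of $\bar U_t$ has positive probability given $X_t$. The matrices $[P(\bar W_t=w\mid\bar U_t=u,X_t)]_{w,u}$ and $[P(\bar Z_t=z\mid\bar U_t=u,X_t)]_{z,u}$ have full column rank and uniformly bounded pseudo-inverses.

Doses and covariates remain arbitrary. We say that $\psi_0$ is *identified* in a class of laws if any two members with the same observed law have the same $\psi_0$.

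**Theorem 2.** Let Assumption 2 hold, and suppose that $\rho_t\le C\rho_{t-1}$ for all $t$ and some $C$. Then $\psi_0$ is identified in the class of regular laws if and only if the policy is admissible. More precisely:

(i) If the policy is admissible, every regular law satisfies Assumptions 3 and 4.

(ii) If (2) fails at $t\in\mathcal K$, there are two regular laws with the same observed law and different values of $\psi_0$. Each has one binary confounder and one binary proxy of each type. The first has no carry-over, and the second has carry-over only from $Z_{t-1}$ to $A_t$.

The bound on $\rho_t$ prevents the policy from concentrating doses. It is automatic for finitely many doses, and it holds for the tapered shift with uniform $\mu_t$. By (ii), the criterion is unchanged if carry-over is limited to a lag of one visit.

Unmeasured common causes of successive doses are a known obstacle for MTPs (Richardson and Robins, 2013; Young et al., 2014). In Theorem 2, $\bar U_t$ contains all such causes, and both proxies are complete for it. Identification fails because carry-over can imitate a confounder that the proxies measure less accurately.

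For the next two results, fix finite sets of values for all variables, with $Y$ binary, and keep Assumption 2. Let $\Theta$ be the open polytope of strictly positive factors in (1).

**Theorem 3.** Let $\mathcal K=\{2,\dots,T\}$. Suppose that (2) fails at $t$ and that $\bar U_{t-1}$ has at least two values. For Lebesgue almost every $\theta\in\Theta$ and every neighbourhood of $\theta$, the points of that neighbourhood with the same observed law as $\theta$ yield an open interval of values around $\psi_0(\theta)$.

Thus enlarging the proxies does not help. An inadmissible policy needs a further structural assumption. One option is to exclude carry-over. Another is to exclude effects of the negative control outcomes, which permits the eigenvector argument of Hu (2008) and Kuroki and Pearl (2014).

**Proposition 1.** Consider the regular laws in $\Theta$ with the following properties:

- $f_t=f_t(u_t,l_t\mid\bar u_{t-1},x_{t-1})\,f_t(w_t\mid\bar u_t,l_t,\bar w_{t-1},x_{t-1})$ for $t\le T$, and $f_{T+1}$ does not involve $\bar w_T$;
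- $u\mapsto\mathbb E(Y\mid X_T=x,\bar U_T=u)$ is one-to-one for every $x$.

In this class, $\psi_0$ is identified for every policy and every $\mathcal K$.

## 4 Estimation

Equations (4) and (5) are nested inverse problems. Analyses of adversarial bridge estimators typically use source and closedness conditions, both for one equation (Bennett et al., 2023; OGR) and for nested equations (Meza and Singh, 2021). We solve the $T$ equations jointly, using kernel moment criteria of the kind used by Mastouri et al. (2021) and Kallus et al. (2021). The following condition is then enough.

**Assumption 5** (Kernel classes). $Y$ is bounded. The spaces $\mathcal H=\bigoplus_t\mathcal H_t$ and $\mathcal G=\bigoplus_t\mathcal G_t$ are sums of separable reproducing kernel Hilbert spaces with bounded measurable kernels. They contain an observed outcome bridge $h^\dagger$ and an observed treatment bridge, respectively.

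The weights in (3) sum to one, so $|V_t(h)|\le C\|h\|_{\mathcal H}$ for $t\le T$. Hence
$$
\phi(O;h,g)=\langle \mathsf a(O),h\rangle_{\mathcal H}+\langle g,\mathsf b(O)-\mathsf B(O)h\rangle_{\mathcal G},
$$
where $\mathsf a(O)$, $\mathsf b(O)$ and $\mathsf B(O)$ are known and uniformly bounded, and $\mathsf B(O)$ has rank at most $T$. Write $\mathsf a,\mathsf b,\mathsf B$ for their means. Let $\mathbb H=\{h\in\mathcal H:\mathsf Bh=\mathsf b\}$, and let $g^{\min}$ be the minimum-norm solution of $\mathsf B^*g=\mathsf a$.

Split $n$ independent observations into a fixed number $K\geq2$ of folds, of sizes $n_k\asymp n$. With hats denoting averages outside fold $k$, define
$$
\hat h^{(-k)}=(\hat{\mathsf B}^*\hat{\mathsf B}+n^{-1})^{-1}\hat{\mathsf B}^*\hat{\mathsf b},\qquad
\hat g^{(-k)}=(\hat{\mathsf B}\hat{\mathsf B}^*+n^{-1/2})^{-1}\hat{\mathsf B}\hat{\mathsf a}.
$$
Each is a linear system of dimension at most $nT$. Let $\hat\psi_k$ and $\hat\tau_k^2$ be the mean and variance of $\phi(O;\hat h^{(-k)},\hat g^{(-k)})$ over fold $k$. The cross-fitted estimator (Chernozhukov et al., 2018) is $\hat\psi=\sum_kn_k\hat\psi_k/n$.

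**Theorem 4.** Suppose that the conditions of Theorem 1 and Assumption 5 hold.

(i) $\hat\psi-\psi_0=O_p(n^{-1/2})$.

(ii) If $\inf_{h\in\mathbb H}\operatorname{Var}\phi(O;h,g^{\min})>0$, then $\sqrt{n_k}(\hat\psi_k-\psi_0)/\hat\tau_k\to\mathcal N(0,1)$ in distribution for each $k$.

(iii) If $\mathbb H=\{h^\dagger\}$, then
$$\hat\psi=\frac1n\sum_{i=1}^n\phi(O_i;h^\dagger,g^{\min})+o_p(n^{-1/2}).$$
Hence $\sqrt n(\hat\psi-\psi_0)\to\mathcal N(0,\tau^2)$ in distribution, where $\tau^2=\operatorname{Var}\phi(O;h^\dagger,g^{\min})$, and each $\hat\tau_k^2$ is consistent for $\tau^2$.

Part (ii) gives Wald intervals when the bridges are not unique. The evaluation fold may contain any fixed fraction of the sample below one.

## 5 Discussion

The one-visit theorem extends to exactly those policies that, within each episode, stop using natural doses after their first modification. In particular, a repeated shift of an immune marker needs an assumption beyond those that identify static and dynamic regimes.

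Several questions remain. The criterion is exact for the models (1) and their lag-one submodels. We have not characterized sparser graphs in which a proxy skips a visit. Theorem 3 concerns a single episode, and it does not give the endpoints of the identified set. Theorem 4 is pointwise in the law and makes no efficiency claim. We have not studied finite-sample performance.

## Appendix: Proofs

### A.1 Proof of Lemma 1

Suppose the kernels use only the masked history. On $\{a_{t-1}\ne n_{t-1}\}$, with $t\in\mathcal K$, none of them involves $n_t$. Integrating over $n_t$ gives (2).

Conversely, assume (2). We first show that it holds with $D=\{A_s\ne N_s\}$ in place of $\{A_{t-1}\neq N_{t-1}\}$, whenever $s<t$ lie in one episode. We use induction on $t$. The case $t=s+1$ is (2).

Let $t>s+1$. By the induction hypothesis, given $D$, the variable $N_{t-1}$ has law $\mu_{t-1}$ and is independent of all other coordinates. For $\xi$ involving neither $N_{t-1}$ nor $N_t$, condition (2) applied to $1_D\xi$ therefore gives
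$$\mathbb E^\circ\big[1_D\{1-\mu_{t-1}(\{A_{t-1}\})\}\,v(N_t)\,\xi\big]=0.$$
The factor in braces is bounded away from zero, because $\mu_{t-1}$ is not a point mass. It can be absorbed into $\xi$, so $\mathbb E^\circ[1_Dv(N_t)\xi]=0$. A further factor depending on $N_{t-1}$ comes out by independence. A monotone class argument completes the induction.

Now fix $t$. Let $D_J$ be the event that $J$ is the set of masked visits up to $t$, and suppose it has positive probability. This event is determined by $\bar A_{t-1}$ and the natural doses before $t$ with indices outside $J$. For each $r\in J$, it is contained in $\{A_s\ne N_s\}$, where $s$ is the last unmasked visit in the episode of $r$.

Applying the preceding step to each $r\in J$ in turn shows that, given $D_J$, the vector $(N_r)_{r\in J}$ is independent of all other coordinates. The law of $A_t$ given $(\bar N_t,L_t,X_{t-1})$ is therefore almost surely a function of $(L_t,X_{t-1})$ and the masked history. Using these versions changes neither $P^\circ$ nor $P^q$. ∎

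### A.2 Proof of Theorem 1

Let $\Gamma_t(\cdot\mid\bar u_t,\bar l_t,\bar a_{t-1})$ be the law on $\bar w_t$ with density proportional to $f_1\cdots f_t$. For functions $h_t(S_t,\bar U_t,\bar W_t)$, put $\tilde h_t=\int h_t\,d\Gamma_t$.

**Lemma 2.** Let the policy be admissible, let Assumptions 1–3 hold, and let $h$ be square-integrable.

(i) $\mathbb E(h_t\mid S_t,\bar U_t,\bar Z_t)=\tilde h_t(S_t,\bar U_t)$.

(ii) For $0\le s\le T$, on $\{I_s=1\}$,
$$\mathbb E\{V_{s+1}(h)\mid S_s,\bar U_s,\bar Z_s\}=(\mathcal T_s\tilde h)(S_s,\bar U_s),$$
where the right side depends on $h$ only through $\tilde h_{s+1},\dots,\tilde h_T$.

(iii) Define $e_t=I_t\mathcal T_te$ for $t=T,\dots,1$. Then $e$ is square-integrable and $\psi_0=\mathbb EV_1(e)$.

*Proof.* (i) In the density of the history through visit $t$, the variable $\bar w_t$ occurs only in $f_1\cdots f_t$. So $\Gamma_t$ is its law given the rest of that history. The same argument applies under $P^q$.

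(ii) Unroll (3). The term that ends at visit $t$ integrates $h_t$ against a measure on states determined by $(M_s,X_t)$. By (b), those states have the observed value of $(\bar L_t,\bar A_{t-1})$. Conditioning on $(M_s,X_t,\bar U_t,\bar Z_t)$ therefore replaces $h_t$ with $\tilde h_t$.

It remains to remove $\bar Z_s$. Given $(S_s,\bar U_s,\bar Z_s)$, later variables are generated by drawing $\bar W_s$ from $\Gamma_s$ and applying the later factors of (1). There are two cases.

- If $s+1\notin\mathcal K$, which includes $s=T$, none of these factors involves $\bar z_s$.
- If $s+1\in\mathcal K$, property (a) shows that the only later variables in $V_{s+1}(\tilde h)$ are $(U_{s+1},L_{s+1})$. They are generated by $f_{s+1}$, which does not involve $\bar z_s$.

In both cases, define $\mathcal T_s\tilde h$ to be this explicit integral.

(iii) Square-integrability follows by backward induction from Assumption 3. Suppose first that $Y$ is bounded. Put $e_{T+1}=Y$, $c_{T+1}=1$ and $e_0=\mathcal T_0e=\mathbb EV_1(e)$. Under $P^q$, let $\nu(s)$ be the first $t>s$ with $c_t=1$. We claim that, on $\{c_s=1\}$,
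$$\mathbb E^q(e_{\nu(s)}\mid S_s,\bar U_s,\bar Z_s)=\mathcal T_se. \tag{7}$$

Under $P^q$, the conditional law of $\bar W_s$ is again $\Gamma_s$. This gives (7) for $s=T$. If $s+1\in\mathcal K$, property (a) shows that $\nu(s)=s+1$ and that $\pi_{s+1}$ integrates out. What remains is the integral defining $\mathcal T_se$.

Otherwise, consider the event $\{\nu(s)=t\}$. By (b), $a_r=n_r$ for $s<r<t$. The factors $f_r\pi_r$ of $P^q$, for $s<r\le t$, are then those of $P$, with $n_r$ in the role of the observed dose. The factors $Q_r$ are the weights of the term of (3) that ends at $t$. Summing over $t$ proves (7).

Under $P^q$ we have $I_s=c_s$ almost surely, and
$$Y-e_0=\sum_{s=0}^Tc_s\{e_{\nu(s)}-e_s\}.$$
By (7), each summand has mean zero. For general $Y$, apply this result to the truncated positive and negative parts and use monotone convergence. ∎

The function $\Phi(h,g)=\mathbb E\phi(O;h,g)$ is affine in each argument. Equation (4) says that $\Phi(h^\dagger,\cdot)$ is constant, and its value at zero is $\mathbb EV_1(h^\dagger)$. Equation (5) says that $\Phi(\cdot,g^\dagger)$ is constant, and its value at zero is $\mathbb E(Yg_T^\dagger)$.

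Let $(h^*,g^*)$ be the pair in Assumption 4. Then
$$\Phi(h^\dagger,g^*)=\Phi(h^*,g^*)=\Phi(h^*,g^\dagger),$$
so both constants equal $\Phi(h^*,g^*)$.

Lemma 2(i)–(ii) gives $\Phi(h^*,g^*)=\Phi(\tilde h^*,g^*)$. For $t>j$, the latent outcome equation reads $\tilde h_t^*=I_t\mathcal T_t\tilde h^*$. Backward induction gives $\tilde h_t^*=e_t$ for $t>j$; Assumption 3 ensures that null sets do not matter.

For $t\le j$, the latent form of (5) shows that replacing $\tilde h_t^*$ with $e_t$ does not change $\Phi(\cdot,g^*)$. Hence
$$\Phi(h^*,g^*)=\Phi(e,g^*)=\mathbb EV_1(e)=\psi_0,$$
by Lemma 2(ii)–(iii).

Finally, the right side of (6) equals
$$\Phi(h,g)-\Phi(h,g^\dagger)-\Phi(h^\dagger,g)+\Phi(h^\dagger,g^\dagger)=\Phi(h,g)-\psi_0.$$
The last assertion follows because $R_t(h)$ involves only $h_t,\dots,h_T$. ∎

### A.3 Proof of Theorem 2

**Part (i).** Let $\eta\ge0$ be a function at visit $t$, and let $0\le s<t$. Constants may change from line to line. For a state $\omega$ with history $x_t$, put
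$$\eta'(\omega)=\sum_{\bar u_t,\bar w_t}p(x_{t-1},l_t,\bar u_t,\bar w_t)\,\eta(\omega,\bar u_t,\bar w_t),$$
where $p$ denotes density under $P$. Write $\mathbb E^{\rm ref}$ for expectation when $X_T$ has the reference law and the auxiliary memories are drawn as before.

The density of $(X_t,\bar U_t,\bar W_t)$ is $p(x_{t-1},l_t,\bar u_t,\bar w_t)\,p(a_t\mid x_{t-1},l_t,\bar u_t)$. Therefore
$$
\mathbb E\{I_sV_{s+1}(\eta)\}\le C\,\mathbb E^{\rm ref}\{I_sV_{s+1}(\eta')\}\le C\,\mathbb E^\circ\frac{\eta'(S_t)}{\rho_s(X_s)}\le C\,\mathbb E^{\rm ref}\eta'(S_t)\le C\,\mathbb E\eta. \tag{8}
$$
The first and last steps use the two bounds on the dose density. For the second, the reference law of $S_s$ on $\{\rho_s>0\}$ is $1/\rho_s$ times its $P^\circ$-law, and the later inputs of (3) are distributed as under $P^\circ$. We then drop the indicators involving $c_s,\dots,c_t$. The third step uses $\rho_t\le C\rho_s$.

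Jensen's inequality gives $V_{s+1}(\eta)^2\le V_{s+1}(\eta^2)$. So (8) implies Assumption 3.

The functions $e_t$ are bounded. The rank condition for $\bar W_t$ gives bounded $h_t$ with $\tilde h_t=e_t$. By Lemma 2, $h$ is latent at every visit and satisfies (4).

Next, suppose that bounded $g_1,\dots,g_{t-1}$ have been found. By (8), the right side of (5) is a bounded linear functional on $\mathcal L^1(S_t,\bar U_t)$. It therefore has a bounded representer $\alpha_t$. The rank condition for $\bar Z_t$ gives a bounded $g_t$ with $\mathbb E(g_t\mid S_t,\bar U_t)=\alpha_t$, so $g$ is latent at $t$. By Lemma 2, neither side of (5) changes when $\eta(S_t,\bar W_t)$ is replaced with $\tilde\eta$. Thus $g$ also satisfies (5), and Assumption 4 holds.

Theorem 1 now expresses $\psi_0$ through the observed law.

**Part (ii).** Put $s=t-1$. Condition (2) fails for some $v=1_E-\mu_t(E)$. The signed measure
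$$D\mapsto\mathbb E^\circ\big[v(N_t)\,1\{((N_r)_{r\ne t},X_T)\in D\}\big]$$
is then nonzero on $\{a_s\ne n_s\}$.

The dose space is standard Borel. Hence $\{a_s\ne n_s\}$ is a countable disjoint union of sets $\{n_s\in J',a_s\in J''\}$ with $J'\cap J''=\emptyset$. By the $\pi$–$\lambda$ theorem, the measure is nonzero on a product set $\prod_{r\ne t}J_r\times G$ inside one of them.

Write $J=J_s$. Then $a_s\notin J$ on $G$. Also $0<\mu_s(J)<1$, where the upper bound holds because $X_T$ has a density under $P^\circ$. For $r\ne s,t$, let $p_r$ be the density proportional to $1_{J_r}+\delta$. For small enough $\delta>0$,
$$
\Delta:=\mathbb E^\circ\Big[1_J(N_s)\,1_G(X_T)\,v(N_t)\prod_{r\ne s,t}p_r(N_r)\Big]\ne0 .
$$

*First law.* Let $U=U_s$ be a fair bit. Given $U$, generate independently:

- $Z_s$ and $W_s$, each equal to $U$ with probability $3/4$ and to $1-U$ otherwise;
- $A_s$, lying in $J$ with probability $(1+2U)/4$, with density constant on $J$ and on $J^c$;
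- $A_t$, with density $1+Uv(a)/2$;
- the other doses from the densities $p_r$, and the covariates from the reference measure.

All other latent variables and proxies are constant. Let $Y$ be Bernoulli with mean $1/4+1_G(X_T)/2$.

Put $\beta(z,w,a)=P(U=1\mid Z_s=z,W_s=w,A_s=a)$. It takes one value $\beta_J(z,w)$ for $a\in J$ and another, $\beta_{J^c}(z,w)$, for $a\notin J$. The likelihood ratios contributed by $A_s$ are $3$ and $1/3$, so $\beta_J>\beta_{J^c}$.

*Second law.* Keep the same observed law, but take the confounder to be $U_s=W_s$. Let $\pi_s$ be the observed density of $(Z_s,A_s)$ given $W_s$, and let
$$\pi_t(a_t\mid u_s,z_s,a_s)=1+\beta(z_s,u_s,a_s)\,v(a_t)/2.$$
This law satisfies (1), because $t\in\mathcal K$.

*Regularity.* In both laws, the dose densities are bounded above and below, and both latent values have positive conditional probability. Before visit $s$ the rank conditions are trivial. From visit $s$ on, both proxy matrices of the first law equal the invertible misclassification matrix.

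In the second law, the $W$-matrix is the identity. The $Z$-matrix at visit $r$ is the product of $[P(z\mid u)]$ and $[P(u\mid w,x_r)]$, both computed under the first law. By Bayes' rule, the second factor is the misclassification matrix multiplied on each side by a positive diagonal matrix. It is therefore invertible. Only finitely many matrices occur as $x_r$ varies, so both laws are regular.

*The two means.* Under the policy, the density of $(\bar N_T,X_T)$ relative to $P^\circ$ is
$$
\prod_{r\ne s,t}p_r(n_r)\sum_{z,w}p(z,w,n_s)\{1+\beta(z,w,d)\,v(n_t)/2\},
$$
where $p(z,w,\cdot)$ is the observed density of $(Z_s,W_s,A_s)$. Here $d=n_s$ for the first law and $d=a_s$ for the second.

On $G$ we have $a_s\notin J$. There the two sums differ by $\gamma\,1_J(n_s)v(n_t)$, where
$$\gamma=\tfrac12\sum_{z,w}p(z,w,n_s)\{\beta_J(z,w)-\beta_{J^c}(z,w)\}>0$$
is constant for $n_s\in J$. The two values of $\psi_0$ thus differ by $\gamma\Delta/2\ne0$. ∎

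### A.4 Proof of Theorem 3

We use the familiar non-uniqueness of latent class factorizations, arranged to respect the time order. Choose $j\le t-1$ such that $U_j$ has at least two values. Let $\mathsf E$ denote uniform averaging over $u_j$. Put $F_r=f_1\cdots f_r$ and $\Pi_r=\pi_1\cdots\pi_r$. For $\varepsilon<1$ and $r\ge j$, define
$$
F_r^\varepsilon=\mathsf EF_r+(1-\varepsilon)^{-1}(F_r-\mathsf EF_r),\qquad
\Pi_r^\varepsilon=\mathsf E\Pi_r+(1-\varepsilon)(\Pi_r-\mathsf E\Pi_r).
$$
Leave the products with $r<j$ unchanged.

Summing $F_r^\varepsilon$ over the variables generated by $f_r$ gives $F_{r-1}^\varepsilon$. This follows from linearity for $r>j$, and from preservation of the sum over $u_j$ for $r=j$. Likewise, summing $\Pi_r^\varepsilon$ over $(z_r,a_r)$ gives $\Pi_{r-1}^\varepsilon$, since $\Pi_{j-1}$ does not involve $u_j$.

For $\varepsilon$ near zero, all these functions are positive. Their successive ratios define a point $\theta^\varepsilon\in\Theta$, because with one episode $\pi_r$ may depend on all earlier $z$'s. Since $\mathsf E$ is an orthogonal projection,
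$$\sum_{u_j}F_{T+1}^\varepsilon\Pi_T^\varepsilon=\sum_{u_j}F_{T+1}\Pi_T.$$
So $\theta^\varepsilon$ and $\theta$ have the same observed law.

The derivative $d(\theta)=\partial_\varepsilon\psi_0(\theta^\varepsilon)|_{\varepsilon=0}$ is a rational function without poles on $\Theta$. The conclusion holds wherever $d(\theta)\ne0$. It suffices to show that $d$ is not identically zero.

Construct $\theta$ as the first law of A.3, with one change. All latent variables and proxies are now independent and uniform, and $U$ is a nonconstant $\{0,1\}$-valued function of $U_j$. Then $F_r$ does not depend on $u_j$, so $\theta^\varepsilon\in\Theta$ for all $\varepsilon\in[0,1)$. The path extends continuously to $\varepsilon=1$.

At that endpoint, the doses follow their observed conditional laws and do not depend on $U$. The last calculation of A.3, with $(z,w)$ deleted, gives $\psi_0(\theta^0)\ne\psi_0(\theta^1)$.

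Finally, $(\theta^\varepsilon)^{\delta}=\theta^{\varepsilon+\delta-\varepsilon\delta}$, so $\partial_\varepsilon\psi_0(\theta^\varepsilon)=d(\theta^\varepsilon)/(1-\varepsilon)$. By the mean value theorem, $d(\theta^\varepsilon)\ne0$ for some $\varepsilon\in(0,1)$. ∎

### A.5 Proof of Proposition 1

Fix $x_T$. Let $\Gamma$ and $\Lambda$ be the $W$- and $Z$-matrices at visit $T$. Let $D$ and $E$ be the diagonal matrices with entries $P(\bar U_T=u\mid x_T)$ and $\mathbb E(Y\mid u,x_T)$.

The variables $\bar W_T,\bar Z_T,Y$ are independent given $(\bar U_T,X_T)$. The observed law therefore determines $\Gamma D\Lambda^\top$ and $\Gamma ED\Lambda^\top$, and hence
$$(\Gamma ED\Lambda^\top)(\Gamma D\Lambda^\top)^+=\Gamma E\Gamma^+ .$$
On the column space of $\Gamma D\Lambda^\top$, this matrix has distinct eigenvalues. Its eigenvectors there, scaled to sum to one, are the columns of $\Gamma$. Thus $\Gamma$, $E$ and $D\Lambda^\top$ are determined up to a common ordering of the latent values.

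Label a latent history at visit $t$ by the $\bar W_t$-marginal of its column. Under the stated factorization, this marginal is $\Gamma_t(\cdot\mid\bar u_t,\bar l_t,\bar a_{t-1})$. It is one-to-one in $\bar u_t$ by the rank condition, and it does not depend on $a_t$ or on later variables.

The observed law determines the joint law of these labels with $(X_T,\bar Z_T,Y)$. It therefore determines $f_t(u_t,l_t\mid\cdot)$, $\pi_t$ and $f_{T+1}$ in terms of the labels. Once $\bar W_T$ is summed out, $\psi_0$ involves only these factors and the policy. For each assigned history $x_T$, relabelling is a bijective change of the summation variable. So $\psi_0$ is determined. ∎

### A.6 Proof of Theorem 4

Fix a fold and omit its index. Assumption 5 gives $\mathsf Bh^\dagger=\mathsf b$ and the existence of $g^{\min}$. Theorem 1 gives $\psi_0=\langle\mathsf a,h^\dagger\rangle$. Hence
$$
\mathbb E\phi(O;h,g)-\psi_0=-\langle g-g^{\min},\mathsf B(h-h^\dagger)\rangle. \tag{9}
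$$
The averages $\hat{\mathsf a},\hat{\mathsf b},\hat{\mathsf B}$ have errors $O_p(n^{-1/2})$. They are means of bounded Hilbert space elements, with the Hilbert–Schmidt norm used for $\hat{\mathsf B}$.

The function $\hat h$ minimizes $\|\hat{\mathsf B}h-\hat{\mathsf b}\|^2+n^{-1}\|h\|^2$. At $h^\dagger$, this criterion is $O_p(n^{-1})$. Thus
$$\|\hat h\|=O_p(1),\qquad\|\mathsf B(\hat h-h^\dagger)\|=O_p(n^{-1/2}).$$

For $\hat g$ we use the classical Tikhonov argument (Engl et al., 1996). Comparison with $g^{\min}$ gives
$$\|\hat{\mathsf B}^*\hat g-\hat{\mathsf a}\|^2+n^{-1/2}\|\hat g\|^2\le n^{-1/2}\|g^{\min}\|^2+O_p(n^{-1}).$$
So $\|\hat g\|^2\le\|g^{\min}\|^2+o_p(1)$ and $\|\mathsf B^*(\hat g-g^{\min})\|=o_p(1)$. Since $g^{\min}$ lies in the closure of the range of $\mathsf B$, it follows that $\langle\hat g-g^{\min},g^{\min}\rangle=o_p(1)$. Consequently
$$\|\hat g-g^{\min}\|^2=\|\hat g\|^2-\|g^{\min}\|^2-2\langle\hat g-g^{\min},g^{\min}\rangle\le o_p(1).$$

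By (9), the conditional bias of $\hat\psi_k$ is $o_p(n^{-1/2})$. Also $\sup_o|\phi(o;\hat h,\hat g)|=O_p(1)$. Chebyshev's inequality, conditional on the training data, proves (i). It also shows that $\hat\tau_k^2$ differs from the conditional variance of $\phi(O;\hat h,\hat g)$ by $o_p(1)$.

Let $h'$ be the projection of $\hat h$ on $\mathbb H$. The difference $\hat h-h'$ is bounded in probability and orthogonal to $\ker\mathsf B$, and $\mathsf B(\hat h-h')=o_p(1)$. The range of $\mathsf B^*$ is dense in $(\ker\mathsf B)^\perp$. Hence $\langle\hat h-h',x\rangle=o_p(1)$ for each fixed $x\in\mathcal H$.

Take $x=\mathsf a(o)-\mathsf B(o)^*g^{\min}$, which is bounded in $o$. Apply dominated convergence on the events $\{\|\hat h-h'\|\le M\}$, and then let $M\to\infty$. Together with the consistency of $\hat g$, this gives
$$\|\phi(\cdot;\hat h,\hat g)-\phi(\cdot;h',g^{\min})\|_2=o_p(1). \tag{10}$$

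Under the condition in (ii), (10) bounds the conditional variance away from zero with probability tending to one. The conditional Berry–Esseen bound and Slutsky's lemma then prove (ii).

In (iii), $h'=h^\dagger$. Apply conditional Chebyshev to the fold average of the difference in (10), whose conditional mean is $o_p(n^{-1/2})$. Summing over folds gives the expansion. The central limit theorem gives the limit law, and (10) gives the consistency of $\hat\tau_k^2$. ∎
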